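# Sorting densities with Scheffé comparators: the exact threshold for subquadratically many queries

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider sorting $n$ candidate distributions by their $\ell_1$ distance to an unknown distribution, up to a factor $\alpha$ and a small fixed additive error, when the distributions are accessed only through Scheffé comparisons. Quick-sort achieves $\alpha=9$ with $O(n\log n)$ comparisons, and comparing all pairs achieves $\alpha=3$. We show that every $\alpha<5$ requires $\Omega(n^2)$ comparisons, even with failure probability $1/3$, and that $\alpha=5$ is achievable with $O(n\log n)$. We also determine the exact threshold $\alpha_k$ for comparators that take any fixed number $k$ of candidates and report the masses of the regions where their densities appear in each order. It is given by a Gaussian quadrature formula: $\alpha_2=\alpha_3=5$, $\alpha_4=\alpha_5=1+2\sqrt2$, and $\alpha_k=3+\Theta(1/k)$.**

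## I. Introduction

When many models are proposed for the same data, one may want to select the best of them or to rank them all. In density estimation, the standard tool for comparing two models is the Scheffé test. Each test requires integrating densities and scanning a sample, so one would like to use few tests.

Acharya, Jafarpour, Orlitsky and Suresh [1] modeled the test as an adversarial comparator. Under their reduction, quick-select finds a candidate within a factor 9 of the best with $O(n)$ expected tests, and quick-sort orders all candidates within a factor 9 with $O(n\log n)$. For selection, the optimal factor 3 has since been reached with nearly linearly many tests, at constant failure probability [8], [9].

We show that sorting cannot be improved that far. Consider algorithms that access the distributions only through the tests, and that must achieve a small fixed additive error.

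- Every factor below 5 needs at least $(1-2\delta)\binom n2$ expected tests at failure probability $\delta$. This remains true if a test reveals the entire law of the likelihood ratio of its two candidates.
- Factor 5 is achievable with $O(n\log n)$ expected tests, by using the masses that a test computes and not just its winner.
- For the $k$-way version of the test, with $k$ fixed, the same drop from $\Omega(n^2)$ to $O(n\log n)$ occurs at an explicit factor $\alpha_k>3$.

| $k$ | 2, 3 | 4, 5 | 6, 7 | large |
|---|---|---|---|---|
| $\alpha_k$ | $5$ | $1+2\sqrt2\approx3.83$ | $1+\frac{16}{1+3\sqrt3}\approx3.58$ | $3+\Theta(1/k)$ |

The bounds meet because they are the two sides of one extremal problem for polynomials. Its solution gives the algorithm, and its dual gives the hard instance.

Section II reviews earlier work. Sections III and IV define the comparators and the threshold. Section V proves the lower bounds, Section VI gives the algorithms, and Section VII states the consequences for sampled data.

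## II. Related work

[1], [2] analyze quick-sort with comparators that may err on close inputs. [3] studies deterministic algorithms in that model, and [4] studies randomized sorting against adaptive adversaries. These comparators return one bit, so their lower bounds do not apply to algorithms that read the masses behind a Scheffé test.

[5] describes the Scheffé tournament and the minimum-distance estimate. [6] obtains factor 3 from all pairwise tests, and its argument also sorts. [7] shows that no factor below 3 is possible, even for two candidates, with a sample size independent of the domain; see also [9].

[8], [9] select with factor 3 from nearly linearly many pairwise tests when the failure probability and additive error are constant. Our lower bound therefore separates sorting from selection. [10], [11], [12] study fast selection further, with access to the candidates at individual sample points. That access is outside our model. We know of no earlier quadratic lower bound for sorting densities.

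Several of our tools are borrowed. The examples in [6] steer Scheffé sets with tiny perturbations. Matching moments by duality with polynomial approximation is a standard lower-bound method [13]. Our algorithms use the reweighting of [14] and the sampled exponential weights of [15]. The tests in Section VI-C approximate comparison with a weighted median, and weighted medians are used for selection in [10].

## III. Scheffé comparators and density estimation

Let $P_1,\dots,P_n$ be candidates with densities $p_1,\dots,p_n$ with respect to a common measure $dx$, where $n\ge2$. Let $P_0$ be the unknown distribution. Write $|P-Q|$ for $\ell_1$ distance, and put
$$d_i=|P_i-P_0|,\qquad D_{ij}=|P_i-P_j|.$$

Say that $i$ is *above* $j$ at $x$ if $p_i(x)>p_j(x)$, with ties broken by index. The Scheffé test measures this region under $P_i$, $P_j$ and an estimate $\hat P_0$ of $P_0$. Let $T_{ij}$ equal $1$ on the region and $-1$ elsewhere, and define the *margins*
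$$w_{ij}=\int T_{ij}\,d(P_i-\hat P_0),\qquad w_{ii}=0.$$
If $\int T_{ij}\,d\hat P_0$ is accurate to within $\xi$, then
$$w_{ij}+w_{ji}=D_{ij},\qquad w_{ij}\le d_i+\xi. \tag{1}$$

The comparator in [1] reports only which margin is smaller, but the values are useful too. For example, suppose $\xi=0$ and a candidate $c$ with $d_c\le3\min_i d_i$ has been selected. Then $w_{ic}\le w_{jc}$ implies $d_i\le2d_c+w_{ic}\le7d_j$. Known selection algorithms thus yield sorting with factor 7. To find the limit of such improvements, we give the algorithm all the masses and let it compare several candidates at once.

## IV. Problem statement

### A. $k$-way comparators

Fix $k\ge2$. A *query* is a set $I$ of at most $k$ candidates. It partitions the domain into $|I|!$ *cells* according to the order of the values $p_i(x)$, $i\in I$, with ties broken by index. The *$k$-way comparator* returns the mass of every cell under each $P_i$, $i\in I$, and under $P_0$.

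The comparator has *tolerance* $\xi$ if, for each $I$, the reported $P_0$-masses form a probability vector within $\ell_1$ distance $\xi$ of the true one. The errors are arbitrary but fixed before the algorithm starts. The comparator is *exact* if $\xi=0$.

Algorithms may be adaptive and randomized. They learn about the instance only through queries, so there is no free preprocessing of the candidates. The case $k=2$ is the Scheffé test. With $k=3$ one can also measure a Scheffé set under a third candidate, as the minimum-distance estimate does.

### B. Sorting

An ordering of the candidates is *$(\alpha,\varepsilon)$-sorted* if
$$d_i\le\alpha d_j+\varepsilon\quad\text{whenever $i$ precedes $j$.}$$
The *failure probability* of an algorithm is the largest probability, over instances, that its output is not $(\alpha,\varepsilon)$-sorted. Its *query complexity* is its largest expected number of queries.

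### C. The threshold

Define
$$\lambda_k=\max\Big\{\int_0^1f(t)\,dt:\ f\text{ an odd polynomial},\ \deg f\le k-1,\ |f|\le1\text{ on }[-1,1]\Big\} \tag{2}$$
and
$$\alpha_k=1+\frac2{\lambda_k}.$$
The maximum exists by compactness. The choice $f(t)=t$ shows that $\lambda_k\ge1/2$. Our bounds for general $k$ use only definition (2), and the next lemma evaluates it.

Let $r=\lfloor k/2\rfloor$. Take the weight $\rho(y)=1$ if $r$ is even and $\rho(y)=1-y$ if $r$ is odd. Let $\omega$ be the orthogonal polynomial of degree $\lfloor r/2\rfloor$ for $\rho$ on $[0,1]$, and let $\Omega=\rho\omega^2$, which has degree $r$. The distinct zeros $y_a\in(0,1]$ of $\Omega$ are the nodes of the Gauss rule ($r$ even) or Gauss–Radau rule ($r$ odd). This rule has positive weights $W_a$, and $\int_0^1g=\sum_aW_ag(y_a)$ whenever $\deg g\le r-1$.

**Lemma 1.** *We have $\lambda_k=\frac12\sum_aW_a/\sqrt{y_a}$ and $\alpha_k=3+\Theta(1/k)$.*

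*Proof:* The odd polynomials of degree at most $k-1$ are $f(t)=tg(t^2)$ with $\deg g\le r-1$. For these,
$$\int_0^1f=\frac12\int_0^1g=\frac12\sum_aW_a\frac{f(\sqrt{y_a})}{\sqrt{y_a}}.$$
It therefore suffices to find a feasible $f$ that equals 1 at every $\sqrt{y_a}$.

By [16, Theorem 7.2], for a nonincreasing weight on $[0,1]$, the weight times the square of any of its orthogonal polynomials is largest at 0. As the zeros of $\Omega$ are positive, $0\le\Omega(y)\le\Omega(0)\le\Omega(-z^2)$ for $y\in[0,1]$ and real $z$. For $y\in(0,1]$, set
$$g(y)=\frac2\pi\int_0^\infty\frac{1-\Omega(y)/\Omega(-z^2)}{y+z^2}\,dz.$$
Then $0\le g(y)\le y^{-1/2}$, with equality on the right at the nodes. The numerator vanishes at $y=-z^2$, so the integrand, and hence $g$, is a polynomial in $y$ of degree at most $r-1$. Thus $f(t)=tg(t^2)$ is as required.

For the rate, it suffices to show $1-\lambda_k=\Theta(1/k)$. Bernstein's inequality applied to $f(\sin\theta)$ gives $f(t)\le(k-1)\arcsin t\le\pi(k-1)t/2$ on $[0,1]$. Hence $1-\lambda_k\ge1/(\pi(k-1))$.

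Conversely, convolve $\operatorname{sgn}(\sin\theta)$ with a Jackson kernel: an even, nonnegative trigonometric polynomial of degree at most $k-1$, with integral 1 and first absolute moment $O(1/k)$. The result is bounded by 1 and has only odd sine harmonics, so it equals $f(\sin\theta)$ for a feasible $f$. Its $L_1$ distance from $\operatorname{sgn}(\sin\theta)$ is $O(1/k)$, and so $\int_0^1(1-f)=O(1/k)$. ∎

For $r=1$ the only node is $1$, and for $r=2$ it is $1/2$. For $r=3$ the nodes are $1/3$ and $1$, with weights $3/4$ and $1/4$. These give the table in Section I. From now on we write $\lambda=\lambda_k$.

## V. Lower bounds

### A. Hiding a pair

We hide a good candidate $u$ and a bad candidate $v$ so that both look ordinary unless they appear in the same query.

**Lemma 2.** *Suppose there is a reference instance and, for each ordered pair $u\ne v$, an instance in which*

1. *$d_v>\alpha d_u+\varepsilon$, and*
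2. *every query not containing both $u$ and $v$ has the same answer as in the reference instance.*

*Then $(\alpha,\varepsilon)$-sorting with failure probability at most $\delta$, using queries of size at most $k$, has query complexity at least $(1-2\delta)\binom n2/\binom k2$.*

*Proof:* Let the algorithm make $q<\infty$ expected queries on the reference instance. Fix its coins, and consider a pair contained in none of its queries. Name the pair so that $v$ precedes $u$ in the output. On instance $(u,v)$ the algorithm sees the same answers, gives the same output, and fails.

Averaging over the coins, the failure probabilities on the $2\binom n2$ instances sum to at least $\binom n2-q\binom k2$. They also sum to at most $2\delta\binom n2$. ∎

### B. The construction

Let $U$ be the uniform distribution on $[-1,1]$.

**Lemma 3.** *On $[-1,1]$ there are a signed measure $\sigma$ of total variation $\lambda$, and a measure $\nu\ge|\sigma|$ of finite mass $c$, such that for polynomials $\varphi$,*
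$$\int\varphi\,d\sigma=\int\varphi(t)\operatorname{sgn}(t)\,dU(t)\qquad\text{if }\deg\varphi\le k-1, \tag{3}$$
$$\int\varphi\,d\nu=c\int\varphi\,dU\qquad\text{if }\deg\varphi\le k. \tag{4}$$

*Proof:* The right side of (3) is the integral over $[0,1]$ of the odd part of $\varphi$. Taking the odd part does not increase the supremum norm, so by (2) this functional has norm $\lambda$. The Hahn–Banach and Riesz representation theorems give $\sigma$.

There is a polynomial $\psi$ of degree at most $k$ with $\int\varphi\,d|\sigma|=\int\varphi\psi\,dU$ whenever $\deg\varphi\le k$. Take $c=\max_{[-1,1]}\psi$ and $\nu=|\sigma|+(c-\psi)U$. ∎

For $k=2,3$, one can take $\sigma$ to have mass $1/4$ at $1$ and mass $-1/4$ at $-1$.

**Theorem 4.** *For every $k\ge2$ and $1\le\alpha<\alpha_k$ there is $\varepsilon>0$, independent of $n$, with the following property. Every algorithm that $(\alpha,\varepsilon)$-sorts with an exact $k$-way comparator and failure probability at most $\delta$ has query complexity at least*
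$$(1-2\delta)\,\frac{n(n-1)}{k(k-1)}.$$

*Proof:* Fix $u\ne v$. For a finite signed measure $\tau$ on $[-1,1]$, let $\tilde\tau$ be the image of $\tau\times U^{n-2}$ on $[-1,1]^n$, where the first factor gives $t_u$, we set $t_v=-t_u$, and the other factors give the remaining coordinates.

The domain consists of two disjoint copies of $[-1,1]^n$. Let $Z=2+c$ and $0<\eta<1$, and define

| | first copy | second copy |
|---|---|---|
| $ZP_i$, $i\ge1$ | $(2+\operatorname{sgn}t_i+\eta t_i)\,\tilde U$ | $(1+\eta t_i)\,\tilde\nu$ |
| $ZP_0$ | $(2+\operatorname{sgn}t_u)\,\tilde U$ | $\tilde\nu-\tilde\sigma$ |

All entries are nonnegative. By (3) and (4), $\sigma$ has mass zero and $\nu$ has first moment zero, so each row has mass $Z$. The first copy makes $u$ good and $v$ bad, and the second cancels the evidence of this.

*The answers.* On each copy, the density of $P_i$ is a strictly increasing function of $t_i$, and the function is the same for all $i$. The cells of a query $I$ are therefore given by the order of $(t_i)_{i\in I}$.

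Suppose $I$ does not contain both $u$ and $v$, and let $E\subseteq[-1,1]^n$ be the event that its coordinates are in a given order. Condition on $t_u=s$. Ties within $I$ have probability zero. Put
$$\varphi(s)=\Pr(E\mid t_u=s),\qquad \varphi_i(s)=\mathbb E[t_i\mathbf 1_E\mid t_u=s]\quad(i\in I).$$
If $I$ contains neither $u$ nor $v$, these functions are constant. Otherwise one coordinate in $I$ equals $\pm s$. The functions are then iterated integrals over at most $k-1$ ordered variables, some in $[-1,\pm s]$ and the rest in $[\pm s,1]$. In both cases they are polynomials, with $\deg\varphi\le k-1$ and $\deg\varphi_i\le k$.

Write $E$ also for the corresponding cell, which lies in both copies. By (4),
$$ZP_i(E)=\int_E\big(2+\operatorname{sgn}t_i+\eta t_i+c(1+\eta t_i)\big)\,d\tilde U\qquad(i\in I).$$
By (3) and (4),
$$ZP_0(E)=\int(2+\operatorname{sgn}s)\varphi(s)\,dU(s)+\int\varphi\,d\nu-\int\varphi\,d\sigma=Z\,\tilde U(E).$$
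Under $\tilde U$ the coordinates in $I$ are independent and uniform. Hence these answers do not depend on $u$, $v$ or $n$.

For the reference instance, perform the construction with $n+1$ candidates and $v=n+1$, and then delete $v$. All its queries receive the answers just computed.

*The distances.* At $\eta=0$, the first copy contributes $0$ to $Zd_u$ and $2$ to $Zd_v$, while the second contributes $\lambda$ to each. The terms in $\eta$ change each sum by at most $\eta(1+c)\le\eta Z$. Thus
$$d_v-\alpha d_u\ge\frac{2+\lambda-\alpha\lambda}{Z}-(1+\alpha)\eta=\frac{\lambda(\alpha_k-\alpha)}Z-(1+\alpha)\eta.$$
Take $\varepsilon=\lambda(\alpha_k-\alpha)/(2Z)$ and $\eta<\varepsilon/(1+\alpha)$, and apply Lemma 2. ∎

### C. Other pairwise tests

The construction exploits the sensitivity of cells to tiny differences between densities. One might hope to beat 5 with a pairwise test that ignores such differences. To rule this out, let the *likelihood-ratio comparator* take a pair $i,j$ and return the exact law of $p_i(X)/p_j(X)$ under each of $P_i$, $P_j$ and $P_0$.

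**Theorem 5.** *For every $1\le\alpha<5$ there is $\varepsilon>0$, independent of $n$, such that $(\alpha,\varepsilon)$-sorting with the likelihood-ratio comparator and failure probability at most $\delta$ has query complexity at least $(1-2\delta)\binom n2$.*

*Proof:* Fix $u\ne v$ and a small $\gamma>0$, and let $a=1+\gamma$. Put $\kappa_u=1$, $\kappa_v=-1$, and $\kappa_i=0$ otherwise. On three disjoint copies of $\{0,1\}^n$, define distributions of a bit string $b$:

- Under $B_1$, $b_v=1-b_u$, and all bits other than $b_v$ are independent and fair.
- Under $B_2$, $b_u=b_v=0$, and the other bits are independent with mean $1/4$.
- Under $B_3$, $b_u=b_v=1$, and the other bits are independent with mean $3/4$.

Let $e_+,e_-$ be unit masses at two further points. With $z_2=\gamma(3+1/a)/4$ and $z_3=\gamma(1+3/a)/4$, define the unnormalized measures
$$P_i=a^{b_i}(B_1+z_2B_2+z_3B_3)+\tfrac\gamma8\big(a^{\kappa_i}e_++a^{-\kappa_i}e_-\big),$$
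$$P_0=a^{b_u}B_1+\gamma B_2+\gamma B_3+\tfrac\gamma4e_-.$$

For distinct $i,j$ with $\{i,j\}\ne\{u,v\}$, the ratio $p_i/p_j$ takes only the values $a$, $1$ and $1/a$. Let $S_{ij}$ be the set where it equals $a$. Then $P_i(S_{ij})=aP_j(S_{ij})$, and
$$P_j(S_{ij})-\frac14=\begin{cases}3(z_2+z_3)/16& i,j\notin\{u,v\},\\ z_3/4+\gamma/8& i\in\{u,v\},\\ z_2/4+\gamma/(8a)& j\in\{u,v\}.\end{cases}$$
All three expressions equal $3\gamma(1+1/a)/16$.

The first cube contributes $1/4+\gamma(1+\kappa_i-\kappa_j)/8$ to $P_0(S_{ij})$. The rest of the domain contributes $\gamma/4$, $3\gamma/8$ or $\gamma/2$ when $\kappa_i-\kappa_j$ is $1$, $0$ or $-1$, respectively. So $P_0(S_{ij})=1/4+\gamma/2$ in every case.

These identities, and the symmetry between $u$ and $v$, show that all candidates have the same total mass. It depends only on $\gamma$ and differs from the mass of $P_0$ by $O(\gamma^2)$. Add one point at which all candidates have the same positive mass. Choose this mass and that of $P_0$, both $O(\gamma^2)$, to equalize the totals, and normalize. Every pair other than $\{u,v\}$ now has the same answer, which depends only on $\gamma$. A reference instance is obtained by deleting $v$, as before.

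The first cube contributes $0$ to $d_u$ and $\gamma+O(\gamma^2)$ to $d_v$. The points $e_\pm$ together contribute $\gamma/4+O(\gamma^2)$ to each, and everything else contributes $O(\gamma^2)$. Therefore $d_v-\alpha d_u=(5-\alpha)\gamma/4+O(\gamma^2)$, uniformly in $n$. For small $\gamma$, Lemma 2 applies with $\varepsilon=(5-\alpha)\gamma/8$. ∎

## VI. Algorithms

Each of our algorithms computes one score per candidate and sorts the scores.

**Observation 6.** *Suppose $D_{ij}\le R_i+R_j+\varepsilon_1$ and $R_i\le A(d_i+\varepsilon_2)$ for all $i,j$. Then the order of increasing $R_i$ is $(1+2A,\ \varepsilon_1+2A\varepsilon_2)$-sorted.*

*Proof:* If $R_i\le R_j$, then $d_i\le d_j+D_{ij}\le d_j+2R_j+\varepsilon_1$. ∎

### A. Complete tournament

Compare all pairs and, following [6], let $R_i=\max_jw_{ij}$. By (1) and Observation 6, the result is $(3,2\xi)$-sorted. Theorem 4 shows that a pairwise algorithm that never fails cannot save a single query by settling for a factor between 3 and 5, if the additive error is small enough.

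### B. Pivot algorithm

The next algorithm uses pairwise queries. As in quick-sort, it compares pivots with all candidates. It chooses them so that every two candidates share a useful pivot.

> **Algorithm $\mathcal A^{\rm pivot}$**
>
> let $b_j=0$ for all $j$
>
> **for** $t=1,2,\dots$
>
> 1. draw 55 *testers* and 7 *contenders* independently from $\mu_j\propto2^{b_j}$
> 2. compare each tester with all candidates, and let $m_j$ be the maximum of $w_{jz}$ over these testers $z$
> 3. let the pivot $c$ be a contender with least $m_c$, and compare it with all candidates
> 4. call $j$ *missed* if $w_{cj}>m_j$, and add 1 to $b_j$ for each missed $j$
> 5. stop if $b_j<t/2$ for all $j$
>
> **output:** the candidates in increasing order of $L_j$, the largest observed margin $w_{jz}$, including $w_{jj}=0$

**Theorem 7.** *With a 2-way comparator of tolerance $\xi$, the output of $\mathcal A^{\rm pivot}$ is always $(5,4\xi)$-sorted. Its query complexity is $O(n\log n)$, with an absolute constant.*

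*Proof:* When the algorithm stops, any two candidates $i,j$ have a round in which neither was missed. If $c$ is the pivot of that round, then $D_{ic}=w_{ic}+w_{ci}\le2L_i$, and likewise for $j$. Hence $D_{ij}\le2L_i+2L_j$. Since $L_i\le d_i+\xi$, Observation 6 applies with $R_i=2L_i$ and $A=2$.

To count rounds, imagine that the loop runs forever. In a given round, draw one more independent $j\sim\mu$. If $j$ is missed, then $m_j<m_c$ or $w_{cj}>m_c$. Given the testers, the first event makes $m_j$ the strict minimum of eight i.i.d. values, so it has probability at most $1/8$. For each contender $c'$, the probability that $w_{c'j}$ exceeds its margins against all 55 testers is at most $1/56$. The second event thus has probability at most $7/56=1/8$.

The expected $\mu$-mass of the missed candidates is therefore at most $1/4$, so after $t$ rounds $\mathbb E\sum_j2^{b_j}\le n(5/4)^t$. If the algorithm has not stopped by then, this sum is at least $2^{t/2}$. That event has probability at most $n\big(5/(4\sqrt2)\big)^t$. The expected number of rounds is thus $O(\log n)$, and each uses at most $56n$ queries. ∎

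### C. Polynomial algorithm

Let $f$ attain the maximum in (2), and define
$$h(s)=\frac1\lambda\int_0^1f(st)\,dt.$$
This is an odd polynomial of degree at most $k-1$. For $|s|\le1$, both polynomials $t\mapsto\pm f(st)$ are feasible in (2), which bounds $h$. Thus on $[-1,1]$,
$$|h(s)|\le1,\qquad h(1)=1,\qquad\int_s^1f=\lambda\big(1-sh(s)\big). \tag{5}$$

Let $\mu$ be a distribution on the candidates with full support. We use $h$ to bound the distances between candidates from above, and $f$ to bound their distances to $P_0$ from below.

For $y\ge0$, let $\chi_i(x,y)$ be $1$ if $p_i(x)>y$ and $-1$ otherwise. Put
$$s(x,y)=2\mu\{j:p_j(x)\le y\}-1,\qquad r_i=\frac12\iint\big(1+\chi_i\,h(s)\big)\,dy\,dx.$$
The integrand vanishes for $y\ge\max_jp_j(x)$, so $r_i$ is finite.

At each $x$, list the candidates from lowest to highest. Divide $[-1,1]$, in that order, into consecutive intervals $J_i(x)$ of length $2\mu_i$. Let $F_i(x)$ be the average of $f$ on $J_i(x)$, and put
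$$\ell_i=\int F_i\,d(P_i-P_0).$$

**Lemma 8.** *For all $i,j$ we have $D_{ij}\le r_i+r_j$ and $\ell_i\le d_i$. Moreover, $\sum_i\mu_i(\lambda r_i-\ell_i)=0$.*

*Proof:* The distance $D_{ij}$ is the measure of $\{(x,y):\chi_i\ne\chi_j\}$. The functions $(1+\chi_ih(s))/2$ and $(1+\chi_jh(s))/2$ are nonnegative by (5), and they sum to 1 on this set. This proves the first claim. The second follows from $|F_i|\le1$.

Since $\sum_i\mu_i\chi_i=-s$,
$$\sum_i\mu_ir_i=\frac12\iint\big(1-sh(s)\big)\,dy\,dx.$$
Next, $\sum_i\mu_iF_i(x)=\frac12\int_{-1}^1f=0$, so $P_0$ drops out of $\sum_i\mu_i\ell_i$. The intervals of the candidates with $p_i(x)>y$ make up $[s(x,y),1]$. Writing $p_i(x)=\int_0^\infty\mathbf 1[p_i(x)>y]\,dy$ gives
$$\sum_i\mu_i\ell_i=\frac12\iint\Big(\int_{s(x,y)}^1f\Big)\,dy\,dx.$$
The last identity in (5) completes the proof. ∎

The quantities $r_i$ and $\ell_i$ involve all $n$ candidates. Because $f$ and $h$ have degree below $k$, a single query estimates both without bias.

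**Lemma 9.** *There is $B\ge1$, depending only on $k$, such that one random query to an exact comparator gives unbiased estimates $\hat r_i,\hat\ell_i$ of $r_i,\ell_i$ with $|\hat r_i|+|\hat\ell_i|\le B$. With tolerance $\xi$, the same computation gives $\hat r_i$ and a value $\tilde\ell_i$ satisfying $|\tilde\ell_i-\hat\ell_i|\le B\xi$ and $|\hat r_i|+|\tilde\ell_i|\le B$.*

*Proof:* Expand $f$ and $h$ in the Bernstein basis. This gives numbers $f_0,\dots,f_{k-1}$ and $h_0,\dots,h_{k-1}$ such that
$$f(s)=\mathbb Ef_N,\qquad h(s)=\mathbb Eh_N,\qquad N\sim\mathrm{Bin}\big(k-1,\tfrac{1+s}2\big).$$
In particular $h_{k-1}=h(1)=1$. Let $H\ge1$ be the largest absolute value of these numbers.

Draw $k-1$ pivots independently from $\mu$, and query them together with $i$. Pivots are counted with multiplicity. Give $i$ and each pivot an independent uniform tag in $[0,1]$, and regard a pivot equal to $i$ as below $i$ if its tag is smaller. Let $N(x,y)$ be the number of pivots whose density at $x$ is at most $y$, and let $N_i(x)$ be the number below $i$ at $x$. Define
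$$\hat r_i=\frac12\iint\big(1+\chi_i\,h_{N(x,y)}\big)\,dy\,dx,\qquad\hat\ell_i=\int f_{N_i(x)}\,d(P_i-P_0).$$

The count $N(x,y)$ is binomial with parameter $(1+s(x,y))/2$. Given the tag of $i$, the count $N_i(x)$ is binomial with a parameter $(1+s')/2$, and $s'$ is uniform on $J_i(x)$ as the tag varies. Both estimates are therefore unbiased.

Both can be computed from the answer. On a cell, $N_i(x)$ is constant. The integrand of $\hat r_i$ is a step function of $y$ that jumps only at the queried densities, has heights determined by the cell, and vanishes above the largest of them. Its integral over $y$ is thus a fixed linear combination of those densities on that cell.

The largest queried density integrates to at most $k$, so $|\hat r_i|\le kH$. Also $|\hat\ell_i|,|\tilde\ell_i|\le2H$ and $|\tilde\ell_i-\hat\ell_i|\le H\xi$. Take $B=(k+2)H$. ∎

Lemma 8 gives $\lambda r_i=\ell_i$ only on average over $i$. Reweighting makes $\lambda r_i\le\ell_i$ hold approximately for every $i$, on average over rounds.

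> **Algorithm $\mathcal A^{\rm poly}$**
>
> **input:** $\varepsilon,\delta\in(0,1)$
>
> let $\gamma=\varepsilon/22$, $\beta=\gamma/B^2$, $T=\lceil2B^2\gamma^{-2}\ln(4n/\delta)\rceil$, and $G_i=0$ for all $i$
>
> **repeat** $T$ times
>
> 1. let $\mu_i\propto e^{\beta G_i}$
> 2. for each $i$, obtain $\hat r_i,\tilde\ell_i$ from Lemma 9 for this $\mu$
> 3. add $g_i=\lambda\hat r_i-\tilde\ell_i$ to each $G_i$
>
> **output:** the candidates in increasing order of $R_i$, the average of $\hat r_i$ over the rounds

**Theorem 10.** *With a $k$-way comparator of tolerance $\xi\le\varepsilon/(22B)$, the output of $\mathcal A^{\rm poly}$ is $(\alpha_k,\varepsilon)$-sorted with probability at least $1-\delta$. It uses $O_k(n\log(n/\delta)/\varepsilon^2)$ queries.*

*Proof:* There are $nT$ queries. By Lemmas 8 and 9, $|g_i|\le B$, and given the past, $\mathbb E\sum_i\mu_ig_i\le B\xi\le\gamma$. Since $e^z\le1+z+z^2$ for $|z|\le1$, each round multiplies the expectation of $\sum_ie^{\beta G_i}$ by at most
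$$1+\beta\gamma+\beta^2B^2\le e^{2\beta\gamma}.$$
By Markov's inequality, at the end
$$\Pr\big(\max_iG_i>3\gamma T\big)\le ne^{-\beta\gamma T}\le\delta/4.$$

Let $\bar r_i$ be the average of $r_i$ over the rounds. By the Azuma–Hoeffding inequality and $\ell_i\le d_i$, each of the following $2n$ statements fails with probability at most $e^{-T\gamma^2/(2B^2)}\le\delta/(4n)$:

- $\bar r_i\le R_i+\gamma$;
- the average of $\hat\ell_i$ over the rounds is at most $d_i+\gamma$.

With probability at least $1-\delta$, all of them hold and $\max_iG_i\le3\gamma T$. Averaging Lemma 8 over the rounds then gives
$$D_{ij}\le\bar r_i+\bar r_j\le R_i+R_j+2\gamma.$$
Also, $\lambda R_i$ equals $G_i/T$ plus the average of $\tilde\ell_i$, so $\lambda R_i\le d_i+5\gamma$. Observation 6 with $A=1/\lambda$ gives factor $\alpha_k$ and additive error $2\gamma+10\gamma/\lambda\le22\gamma=\varepsilon$. ∎

## VII. Density estimation

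We return to samples from $P_0$. All queries together have at most $(n+1)^k$ cells. By Hoeffding's inequality and a union bound, the empirical distribution of $O_k(\log(n/\delta)/\xi^2)$ samples gives a comparator of tolerance $\xi$ with probability at least $1-\delta/2$. Combining this with Theorem 4, Theorem 10 and the complete tournament gives our main result.

**Theorem 11.** *Fix $k\ge2$, $\alpha\ge3$ and $0<\delta<1/2$. For every sufficiently small fixed $\varepsilon>0$, the optimal query complexity of $(\alpha,\varepsilon)$-sorting with an exact $k$-way comparator and failure probability $\delta$ is*
$$\Theta(n^2)\quad\text{if }\alpha<\alpha_k,\qquad\qquad O(n\log n)\quad\text{if }\alpha\ge\alpha_k.$$
*Both upper bounds also hold when the $P_0$-masses are estimated from $O_k(\log(n/\delta)/\varepsilon^2)$ samples.*

The lower bound applies to every algorithm whose guarantee relies only on the accuracy of the reported masses. It also applies when each query uses fresh samples, since such answers can be simulated from exact ones. It does not cover algorithms that preprocess the candidates, inspect individual sample points, or exploit the correlations caused by reusing a sample. We do not know whether the factor $\log n$ is needed at $\alpha=\alpha_k$.

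## References

[1] J. Acharya, A. Jafarpour, A. Orlitsky, and A. T. Suresh, "Sorting with adversarial comparators and application to density estimation," in *ISIT*, 2014.

[2] J. Acharya, M. Falahatgar, A. Jafarpour, A. Orlitsky, and A. T. Suresh, "Maximum selection and sorting with adversarial comparators," *Journal of Machine Learning Research*, vol. 19, 2018.

[3] M. Ajtai, V. Feldman, A. Hassidim, and J. Nelson, "Sorting and selection with imprecise comparisons," arXiv:1501.02911, 2015.

[4] C. Trevisan, "Sorting and selection in rounds with adversarial comparisons," arXiv:2310.09483, 2023.

[5] L. Devroye and G. Lugosi, *Combinatorial Methods in Density Estimation*. Springer, 2001.

[6] S. Mahalanabis and D. Štefankovič, "Density estimation in linear time," in *COLT*, 2008.

[7] O. Bousquet, D. Kane, and S. Moran, "The optimal approximation factor in density estimation," in *COLT*, 2019.

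[8] M. Aliakbarpour, M. Bun, and A. Smith, "Optimal hypothesis selection in (almost) linear time," in *NeurIPS*, 2024.

[9] A. Aamand, M. Aliakbarpour, J. Y. Chen, and S. Silwal, "How fast can you find a good hypothesis?" in *COLT*, 2026; arXiv:2509.03734.

[10] L.-Y. Zou, "Hypothesis selection via weighted medians," arXiv:2610.20375, 2026.

[11] S. Kale, A. Shaeiri, and K. Talwar, "Statistically optimal and near linear time hypothesis selection," arXiv:2611.30003, 2026.

[12] A. Aamand, M. Aliakbarpour, J. Y. Chen, S. Silwal, R. Stevens, and L.-Y. Zou, "A good way to find good hypotheses," arXiv:2612.03066, 2026.

[13] O. Lepski, A. Nemirovski, and V. Spokoiny, "On estimation of the $L_r$ norm of a regression function," *Probability Theory and Related Fields*, vol. 113, 1999.

[14] K. L. Clarkson, "Las Vegas algorithms for linear and integer programming when the dimension is small," *J. ACM*, vol. 42, 1995.

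[15] M. D. Grigoriadis and L. G. Khachiyan, "A sublinear-time randomized approximation algorithm for matrix games," *Operations Research Letters*, vol. 18, 1995.

[16] G. Szegő, *Orthogonal Polynomials*, 4th ed. American Mathematical Society, 1975.
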